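# A Sharp Trade-off between Measurements and Noise for Per-Iteration Success of Block Generalized Orthogonal Matching Pursuit with Many Long Blocks

Claude

*Autonomous unpublished manuscript*

Block generalized orthogonal matching pursuit (BgOMP) selects $N$ blocks of length $d$ in each iteration. We ask how many rows a matrix with normalized columns needs if every iteration is to find a new correct block, for all block $K$-sparse signals and all noise of norm at most $\tau$ times the smallest nonzero block norm. For fixed $0<\tau<1$, $K\to\infty$, and sufficiently many blocks, every such matrix has at least $(1-o(1))K^2d/(\sqrt N-\tau)^2$ rows. No isometry or coherence assumption is made. The bound is attained for sufficiently long blocks when $\tau^2<N/(N+1)$ and $N^2\le(1-\tau^2)K$. In this regime, the known restricted isometry condition asymptotically requires at least $N$ times as many rows. If $\tau^2>N/(N+1)$ and there are sufficiently many blocks, no number of rows is enough.

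## 1. Introduction

BgOMP combines block orthogonal matching pursuit (BOMP) [1] with the multiple selection rule of generalized orthogonal matching pursuit [2]. For matrices with normalized columns, signals with $K$ nonzero blocks, and noise of norm at most $\varepsilon$, Xia et al. [3] give the following conditions for each iteration to select a correct block:

$$\delta_{NK+1}<\frac1{\sqrt{K/N+1}},\qquad \min_{i\in\Omega}\|x_i\|>\frac{2\varepsilon}{1-\sqrt{K/N+1}\,\delta_{NK+1}}.\tag{1}$$

Here $\Omega$ is the block support and $\delta_s$ is the block restricted isometry constant (RIC). The same bound on the RIC appears in [4], and the case $N=1$ is studied in [5, 6].

The sharpness examples in these papers are particular bad matrices, so they do not limit what a well-designed matrix can do. Moreover, increasing $N$ relaxes the bound on the RIC but raises its order. We therefore measure the room for improvement in (1) by the number of rows. Let $\tau$ be the permitted ratio of the noise norm to the smallest nonzero block norm. For fixed $\tau$, $K\to\infty$, and sufficiently many and sufficiently long blocks, we prove that the least number of rows giving the guarantee is

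$$(1+o(1))\,\frac{K^2d}{(\sqrt N-\tau)^2},\tag{2}$$

provided that

$$\tau^2<\frac N{N+1},\qquad N^2\le(1-\tau^2)K.\tag{3}$$

The main contribution is the lower bound, which covers every matrix with normalized columns and every $N$. Its proof uses Ramsey's theorem, so the required number of blocks is very large.

The closest earlier lower bound known to us is due to Rauhut [7]. He showed for random Fourier sampling, with $N=d=1$, that uniform recovery in $K$ steps needs a number of samples superlinear in $K$. For arbitrary matrices with $L$ blocks, stable recovery by any method needs order $K(d+\log(L/K))$ rows [8]. Bounds of Welch type [9, 10] are quadratic in $K$, but they restrict sufficient conditions such as (1), not the algorithm itself. To our knowledge, the dependence on $\tau$ in (2) is new even for BOMP.

For $N=1$, the guarantee studied here is exact support recovery in $|\Omega|$ iterations. For $N>1$, it is stronger than eventual recovery, which can tolerate unsuccessful iterations [11]. We claim no lower bound for eventual recovery.

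## 2. Preliminaries

The measurements are

$$Y=Ax+v,\qquad A=[A_1,\dots,A_L],\qquad A_i\in\mathbb R^{M\times d}.\tag{4}$$

The signal has blocks $x_i\in\mathbb R^d$ and support $\Omega=\{i:x_i\ne0\}$. We always assume $L\ge NK+1$.

For a set $S$ of block indices, $A_S$ is the corresponding submatrix, $A_S^\dagger$ is its pseudoinverse, and $P_S^\perp=I-A_SA_S^\dagger$. We abbreviate $\Omega\setminus\{i\}$ to $\Omega-i$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\sigma_{\min}(X)=\min_{\|e\|=1}\|Xe\|$. For a square matrix of any size, we write $\operatorname{tr}_dX=d^{-1}\operatorname{tr}X$. The block RIC is $\delta_s=\max_{|S|\le s}\|A_S^TA_S-I\|$.

> **Input:** $A$, $Y$, $K$, $N$.
> **Initialization:** $S_0=\emptyset$ and $r^0=Y$.
> For $k=0,\dots,K-1$:
> Step 1: choose $N$ indices $j\notin S_k$ with the largest values of $\|A_j^Tr^k\|$.
> Step 2: add them to $S_k$ to obtain $S_{k+1}$.
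> Step 3: set $r^{k+1}=P_{S_{k+1}}^\perp Y$.
> **Output:** $S_K$ and $A_{S_K}^\dagger Y$.

ALGORITHM 1: BgOMP, run for $K$ iterations without early stopping.

**Definition 1.** A matrix with columns of unit norm is *$(K,N,\tau)$-reliable* if the following holds whenever

$$1\le|\Omega|\le K,\qquad \|v\|\le\tau\min_{i\in\Omega}\|x_i\|.\tag{5}$$

However ties are broken, each iteration that starts with $\Omega\not\subset S_k$ selects an index in $\Omega\setminus S_k$.

Reliability implies $\Omega\subset S_K$. We say that a matrix, normalized or not, *passes the first step* if the requirement of Definition 1 holds for $k=0$ and $v=0$.

## 3. Analysis of BgOMP

We begin with two lemmas. The first extracts norm bounds from the behavior of the algorithm. It involves the matrices $A_\Omega^\dagger A_j$ of Tropp's exact recovery condition [12].

**Lemma 1.** *Suppose that $A$ passes the first step.*

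*(a) If $1\le|\Omega|\le K$, then $A_\Omega$ has full column rank, and $\|A_\Omega^\dagger A_j\|\le N$ for all but at most $N-1$ indices $j$.*

*Suppose further that $A$ is $(K,N,\tau)$-reliable with $\tau>0$, and put $\Lambda=N(N+1)/\tau$.*

*(b) For each $i$, all but at most $2N-2$ indices $j$ satisfy both $\|A_i^\dagger A_j\|\le N$ and $\|P_{\{i\}}^\perp A_j\|\le\Lambda$.*

*(c) If $1\le|S|\le K-1$, all but at most $NK$ indices $i\notin S$ satisfy $\sigma_{\min}(P_S^\perp A_i)>\tau$.*

The second lemma is a finite Euclidean form of a familiar Ramsey extraction; compare [13].

**Lemma 2.** *For each $n$ there is $L_1(n)$ with the following property. Among any $L_1(n)$ vectors $h_j$ in the unit ball of a Euclidean space of any dimension, there are $n$, indexed by $J$ and with mean $\bar h$, such that*

$$\sum_{j\in J}\langle f,h_j-\bar h\rangle^2\le3\|f\|^2\quad\text{for every }f.\tag{6}$$

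Both lemmas are proved in Appendix A.

**Theorem 1.** *Let $K\ge2$, $N\ge1$, and $0<\tau<1$. Put*

$$\gamma=\left(\max\left\{0,\ 1-\frac{N^2(N+1)^2}{\tau^6(K-1)}\right\}\right)^{1/2},$$

*and let*

$$0<R<\frac{K^2}{(\sqrt N-\gamma\tau)^2}.\tag{7}$$

*There is $L_0=L_0(K,N,\tau,R)$ such that, for every block length $d$, every $(K,N,\tau)$-reliable matrix with $L\ge L_0$ has $M>Rd$ rows.*

*Proof.* Otherwise there is a sequence of reliable matrices with $L\to\infty$ and $M\le Rd$. By (7), we can fix $\zeta>0$ such that

$$K/\sqrt R-K\sqrt\zeta+\gamma\tau>\sqrt N.\tag{8}$$

In this proof, $O(\cdot)$ and $o(\cdot)$ refer to the sequence, with $K,N,\tau,R,\zeta$ fixed.

Necessarily $d\to\infty$. Indeed, along a subsequence with $d$ and $M$ constant, the blocks would lie in a fixed compact set. Some $A_i$ would then have more than $NK$ other blocks within distance $\tau$, contradicting Lemma 1(c) with $S=\{i\}$.

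We construct a signal and a noise vector for which the first iteration fails. The construction has four steps.

*Step 1: a family of blocks that is represented by its average.* Join $i$ and $j$ if either is an exception for the other in Lemma 1(b). This graph has average degree at most $4N-4$. By Turán's theorem, it has an independent set $J_0$ of size at least $L/(4N)$.

Fix $i_0\in J_0$. For $j\in J_0$, write

$$A_j=ZC_j,\qquad Z=\begin{bmatrix}A_{i_0}&P_{\{i_0\}}^\perp\end{bmatrix},\qquad C_j=\begin{bmatrix}A_{i_0}^\dagger A_j\\ P_{\{i_0\}}^\perp A_j\end{bmatrix}.$$

Then $\|C_j\|^2\le N^2+\Lambda^2$, although $\|A_j\|$ may be unbounded. If $i\in S\subset J_0$ and $|S|\le K$, the identity $A_{i_0}=A_iA_i^\dagger A_{i_0}+P_{\{i\}}^\perp A_{i_0}$ gives

$$\|P_S^\perp Z\|\le\Lambda+1,\qquad \|A_S^\dagger Z\|\le N+(\Lambda+1)\|A_S^\dagger\|.\tag{9}$$

Apply Lemma 2 to the matrices $C_jC_j^T/(N^2+\Lambda^2)$, with inner product $\operatorname{tr}_d(X^TX')$. We obtain $J\subset J_0$ with $n=|J|\to\infty$. Put

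$$\Sigma=\frac1n\sum_{j\in J}A_jA_j^T,\qquad\text{so that}\quad\operatorname{tr}_d\Sigma=1.$$

Call a symmetric $M\times M$ matrix $X$ *tame* if $\|Z^TXZ\|=O(1)$. Since $Z^TXZ$ has rank at most $Rd$, its norm in the above inner product is then bounded. By (6), for each tame $X$, all but $O(\sqrt n)$ indices $j\in J$ satisfy

$$\left|\operatorname{tr}_d(A_j^TXA_j)-\operatorname{tr}_d(X\Sigma)\right|\le n^{-1/4}.\tag{10}$$

*Step 2: the support.* For nonempty $S\subset J$ with $|S|\le K$, define

$$p(S)=\operatorname{tr}_d(P_S^\perp\Sigma),\qquad q(S)=\operatorname{tr}_d(P_S^\perp\Sigma P_S^\perp\Sigma).$$

Both decrease as $S$ grows, because the positive semidefinite matrix $\Sigma^{1/2}P_S^\perp\Sigma^{1/2}$ decreases. By (9) and $\|P_S^\perp\Sigma P_S^\perp\|\le\Lambda^2$, both $P_S^\perp$ and $P_S^\perp\Sigma P_S^\perp$ are tame.

Form $\Omega$ from $K$ independent uniform draws from $J$. Apply Lemma 1(c) and (10) to each draw, conditionally on the others. With probability $1-o(1)$, the draws are distinct, and for all nonempty $S\subset\Omega$ and $i\in\Omega\setminus S$,

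$$\begin{gathered}\tau^2I\preceq A_i^TP_S^\perp A_i\preceq\Lambda^2I,\\ \operatorname{tr}_d(A_i^TP_S^\perp A_i)=p(S)+o(1),\\ \operatorname{tr}_d(A_i^TP_S^\perp\Sigma P_S^\perp A_i)=q(S)+o(1).\end{gathered}\tag{11}$$

For a uniform $i\in J$, the nonnegative quantity $\operatorname{tr}_d(A_i^T\Sigma^\dagger A_i)$ has mean $\operatorname{rank}(\Sigma)/d\le R$. We can therefore fix $\Omega$ satisfying (11) and

$$\operatorname{tr}_dH\le KR+o(1),\qquad H=A_\Omega^T\Sigma^\dagger A_\Omega.\tag{12}$$

Put $\Theta=(A_\Omega^TA_\Omega)^{-1}$ and $V_i=A_i^TP_{\Omega-i}^\perp A_i$. The diagonal blocks of $\Theta$ are $V_i^{-1}$, so $\|A_\Omega^\dagger\|^2=\|\Theta\|\le K/\tau^2$. By (9), $\|A_\Omega^\dagger Z\|=O(1)$.

*Step 3: two estimates.* The first estimate will measure the effect of the signal on incorrect blocks. Let $B=A_\Omega^\dagger\Sigma(A_\Omega^\dagger)^T$. The range of $A_\Omega$ lies in that of $\Sigma$, so

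$$\begin{bmatrix}B&I\\ I&H\end{bmatrix}$$

is the Gram matrix of $[\Sigma^{1/2}(A_\Omega^\dagger)^T,\ (\Sigma^\dagger)^{1/2}A_\Omega]$. Hence $B\succeq H^{-1}$. Jensen's inequality for the $Kd$ eigenvalues of $H$, together with (12), gives $\operatorname{tr}_dB^{1/2}\ge K/\sqrt R-o(1)$.

Set $T=(B+\zeta I)^{-1/2}$. Since $\lambda/\sqrt{\lambda+\zeta}\ge\sqrt\lambda-\sqrt\zeta$ for $\lambda\ge0$,

$$\operatorname{tr}_d(TB)\ge K/\sqrt R-K\sqrt\zeta-o(1).\tag{13}$$

The second estimate will measure the effect of the noise. For $S$ and $i$ as in (11),

$$p(S)-p(S\cup\{i\})=\operatorname{tr}_d\!\left[(A_i^TP_S^\perp A_i)^{-1}A_i^TP_S^\perp\Sigma P_S^\perp A_i\right].$$

By (11), this lies between $q(S)/\Lambda^2-o(1)$ and $q(S)/\tau^2+o(1)$.

Fix $i\in\Omega$. Build $\Omega$ from a singleton by $K-1$ additions, adding $i$ last. Each addition lowers $p$ by at least $q(\Omega-i)/\Lambda^2-o(1)$, and the total decrease is at most $1$. Thus $q(\Omega-i)\le\Lambda^2/(K-1)+o(1)$, and

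$$p(\Omega-i)-p(\Omega)\le\frac{\Lambda^2}{\tau^2(K-1)}+o(1).$$

Put $t_i=\operatorname{tr}_dV_i$. By (11) and column normalization, $\tau^2\le t_i\le1$ and $t_i=p(\Omega-i)+o(1)$. The definition of $\gamma$ now gives

$$p(\Omega)\ge\gamma^2t_i-o(1)\qquad(i\in\Omega).\tag{14}$$

*Step 4: the signal and the noise.* Let $D=TA_\Omega^\dagger$, and let $E_i$ extract block $i\in\Omega$ from a vector in $\mathbb R^{Kd}$. The $2K+2$ matrices

$$D^TE_i^TE_iD,\qquad D^T\Theta E_i^TE_i\Theta D,\qquad (A_\Omega^\dagger)^TD,\qquad P_\Omega^\perp$$

are tame. Choose $W\subset J\setminus\Omega$ with $|W|=N$ such that (10) holds for all these matrices and all $j\in W$.

Let $u_j\in\mathbb R^d$ for $j\in W$, and $g\in\mathbb R^{Kd}$, have independent centered Gaussian entries of variance $1/d$. Define

$$y=\frac1{\sqrt N}\sum_{j\in W}A_ju_j,\qquad \xi=Dy+\sqrt\zeta\,Tg,\qquad x_\Omega=\Theta\xi,\qquad w=P_\Omega^\perp y,$$

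and let $x$ vanish outside $\Omega$. Note that $Ax=(A_\Omega^\dagger)^T\xi$ and $D\Sigma D^T+\zeta T^2=I$. By (10), the following relations hold in expectation for $i\in\Omega$ and $j\in W$:

$$\begin{aligned}\|\xi_i\|^2&=1+o(1),& \|x_i\|^2&=\operatorname{tr}_d(\Theta^2)_{ii}+o(1),\\ \|u_j\|^2&=1+o(1),& u_j^TA_j^TAx&=\operatorname{tr}_d(TB)/\sqrt N+o(1),\\ \|w\|^2&=p(\Omega)+o(1),& u_j^TA_j^Tw&=p(\Omega)/\sqrt N+o(1).\end{aligned}\tag{15}$$

Each left side is a quadratic form of bounded spectral norm in $(N+K)d$ independent Gaussian variables of variance $1/d$. Its variance is therefore $O(1/d)$. By Chebyshev's inequality, we may fix an outcome for which all of (15) holds.

By Jensen's inequality,

$$\operatorname{tr}_d(\Theta^2)_{ii}\ge\operatorname{tr}_dV_i^{-2}\ge t_i^{-2}\ge t_i^{-1}.$$

Thus $\mu=\min_{i\in\Omega}\|x_i\|$ satisfies $1-o(1)\le\mu=O(1)$, and (14) gives $\mu\sqrt{p(\Omega)}\ge\gamma-o(1)$.

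If $\gamma=0$, take $v=0$. Otherwise $p(\Omega)$ is bounded away from zero by (14), and we take $v=\tau\mu w/\|w\|$. In both cases (5) holds and $A_\Omega^TY=\xi$. Hence every correct block has correlation $1+o(1)$. For each $j\in W$, however, (13) and (15) give

$$\|A_j^TY\|\ge\frac{u_j^TA_j^TY}{\|u_j\|}\ge\frac{K/\sqrt R-K\sqrt\zeta+\gamma\tau}{\sqrt N}-o(1).$$

By (8), these $N$ incorrect blocks eventually all outrank every correct block. This contradicts reliability. $\square$

The preceding proof uses $\tau>0$ to obtain norm bounds. The noiseless case needs a different argument, which does not require normalization.

**Theorem 2.** *Let $K,N\ge1$ and $0<R<K^2/N$. If $L$ and $d$ are sufficiently large in terms of $K,N,R$, then every real matrix that passes the first step has $M>Rd$ rows.*

The proof is given in Appendix B. We next show that Theorems 1 and 2 are asymptotically attained.

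**Theorem 3.** *Fix $0\le\tau<1$ and $\eta>0$. Let $K$ be sufficiently large in terms of $\tau$ and $\eta$, let $N$ satisfy (3), and put*

$$R=(1+\eta)^2\frac{K^2}{(\sqrt N-\tau)^2}.$$

*There is $C=C(K,N,\tau,\eta)$ such that, whenever $d\ge C\log L$, a $(K,N,\tau)$-reliable matrix with $M=\lceil Rd\rceil$ rows exists.*

*Proof.* We derive a condition for one iteration and verify it for a normalized Gaussian matrix.

*Step 1: one iteration.* Suppose that $k$ iterations have succeeded. Put $S=S_k$, $U=\Omega\setminus S$, and $u=|U|$. We may assume $1\le u\le K-k$. Write $\tilde A=P_S^\perp A$ and $\mu=\min_{i\in\Omega}\|x_i\|$.

Let $W$ be any set of $N$ indices outside $S\cup U$. Suppose that positive numbers $a,b,\theta$ satisfy

$$\sigma_{\min}(\tilde A_U)\ge a,\qquad\|\tilde A_{U\cup W}\|\le b,\qquad\|\tilde A_U^\dagger A_W\|\le\theta,\tag{16}$$

$$\Phi:=\theta\sqrt{\frac uN}+\frac{\tau b}{a^2}\sqrt{\frac1u+\frac1N}<1.\tag{17}$$

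The residual is $r^k=z+P_S^\perp v$, where $z=\tilde A_Ux_U$. We have $A_W^Tz=(\tilde A_U^\dagger A_W)^TA_U^Tz$ and $\|A_U^Tz\|\ge a^2\sqrt u\,\mu$. Applying the Cauchy–Schwarz inequality to the two noise terms gives

$$\frac{\|A_U^Tr^k\|}{\sqrt u}-\frac{\|A_W^Tr^k\|}{\sqrt N}\ge\left(1-\theta\sqrt{\frac uN}\right)a^2\mu-b\tau\mu\sqrt{\frac1u+\frac1N}>0.$$

Some index of $U$ therefore outranks some index of $W$, so $W$ cannot be the selected set.

*Step 2: the parameters.* Put

$$s=1-\frac{Nk}R,\quad a=\sqrt s-\sqrt{\frac uR},\quad b=\sqrt s+\sqrt{\frac{u+N}R},\quad\theta=\frac{\sqrt u+\sqrt N}{a\sqrt R}.\tag{18}$$

By (3), $R\ge K^{3/2}$ and $NK/R\le(1-\tau^2)/(1+\eta)^2$. Hence

$$s\ge\frac uK,\qquad s\ge s_0:=1-\frac{1-\tau^2}{(1+\eta)^2}>\tau^2.$$

As $K\to\infty$, uniformly in the admissible $N,k,u$,

$$\Phi=\frac1{\sqrt s}\left(\frac u{\sqrt{NR}}+\tau\sqrt{\frac1u+\frac1N}\right)+o(1).$$

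If (17) failed for arbitrarily large $K$, it would fail along a sequence on which each of $N$ and $u$ is constant or tends to infinity. When $N$ is constant, $s\to1$. The four cases give the following bounds.

| $N$ | $u$ | Upper bound on $\limsup\Phi$ |
|---|---|---|
| constant | constant | $\tau\sqrt{1+1/N}$ |
| constant | $\to\infty$ | $(1-\tau/\sqrt N)/(1+\eta)+\tau/\sqrt N$ |
| $\to\infty$ | constant | $\tau/\sqrt{s_0}$ |
| $\to\infty$ | $\to\infty$ | $1/(1+\eta)$, using $s\ge u/K$ |

Every bound is less than $1$. Thus (17) holds for all admissible parameters once $K$ is large.

*Step 3: the matrix.* Fix such $K$ and $N$. We use the following estimate [14, Theorem II.13]. With probability at least $1-2e^{-t^2/2}$, all singular values of an $m_1\times m_2$ standard Gaussian matrix, $m_1\ge m_2$, lie within $\sqrt{m_2}+t$ of $\sqrt{m_1}$.

Let $G$ be an $M\times Ld$ matrix with independent centered Gaussian entries of variance $1/M$. Fix disjoint $S,U,W$ of sizes $Nk,u,N$, and define $\tilde G$ by projecting off the range of $G_S$.

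Conditionally on $G_S$, the matrix $\tilde G_{U\cup W}$ is Gaussian in a space of dimension $M-Nkd$. Conditionally also on $G_U$, let the columns of $Q$ be an orthonormal basis for the range of $\tilde G_U$. Then $Q^TG_W$ is a $ud\times Nd$ Gaussian matrix, and

$$\|\tilde G_U^\dagger G_W\|\le\|Q^TG_W\|/\sigma_{\min}(\tilde G_U).$$

Take $t=\zeta\sqrt d$ for a small $\zeta>0$. For large $d$, (16) holds for $G$ with the values (18) changed by $O(\zeta)$, except with probability $6e^{-\zeta^2d/2}$. Each column has norm $1+O(\zeta)$, except with probability $2e^{-\zeta^2d/2}$.

There are at most $K^2L^{NK+K}$ triples and $Ld$ columns. All these estimates therefore hold together with positive probability if $d\ge C\log L$ and $C$ is large.

Normalize the columns to obtain $A$. This leaves the projections unchanged and alters the quantities in (16) by factors $1+O(\zeta)$. For small enough $\zeta$, the finitely many strict inequalities (17) persist. Induction on $k$ proves reliability. $\square$

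Apart from the case of equality, the first restriction in (3) is necessary.

**Theorem 4.** *If $\tau^2>N/(N+1)$ and $L$ is sufficiently large in terms of $N$ and $\tau$, then no matrix is $(K,N,\tau)$-reliable, whatever $K$, $d$, and $M$ are.*

*Proof.* Put $\zeta=\tau^2-N/(N+1)$, and let $a_i$ be the first column of $A_i$. At most $1+1/\zeta$ unit vectors can have all pairwise inner products below $-\zeta$, as follows by expanding the squared norm of their sum. By Ramsey's theorem [15], some $N+1$ of the $a_i$ have all pairwise inner products at least $-\zeta$.

Let $Y$ be the point of least norm in their convex hull. Then $\|Y\|^2\ge1/(N+1)-\zeta$, and $\langle Y,a_i\rangle\ge\|Y\|^2$ for each of these vectors. Consequently,

$$\|Y-a_i\|^2\le1-\|Y\|^2\le\tau^2.$$

Thus the same $Y$ arises under (5) from $N+1$ different singleton supports. The first iteration misses one of them. $\square$

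**Corollary 1.** *Fix $0\le\tau<1$ and $\eta>0$. For all sufficiently large $K$ and all $N$ satisfying (3), there are $L_0$ and $C$, depending on $K,N,\tau,\eta$, with the following property. If $L\ge L_0$ and $d\ge C\log L$, the least number $M^*$ of rows of a $(K,N,\tau)$-reliable matrix satisfies*

$$1-\eta\le\frac{(\sqrt N-\tau)^2M^*}{K^2d}\le1+\eta.$$

*Proof.* Theorem 3, applied with a smaller $\eta$, gives the upper bound. Theorem 2 gives the lower bound for $\tau=0$.

Let $\tau>0$ and $K\to\infty$. If $N\le K^{1/5}$, then $\gamma\to1$, and otherwise $\tau/\sqrt N\to0$. Hence $(\sqrt N-\gamma\tau)/(\sqrt N-\tau)\to1$ uniformly in $N$, and Theorem 1 gives the lower bound. $\square$

We can now compare (1) with the optimum. Appendix C shows that (1) can certify the noise ratio $\tau$ only if $\tau<1/2$ and, as $L\to\infty$,

$$M\ge(1-o(1))\frac{K(K+N)\,d}{(1-2\tau)^2}.\tag{19}$$

This bound does not decrease with $N$, whereas (2) does. In the regime of Corollary 1, the ratio of (19) to (2) is asymptotically at least

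$$\left(\frac{\sqrt N-\tau}{1-2\tau}\right)^2\ge N.$$

For $N=4$ and $\tau=1/4$, this factor is $12.25$. For $1/2\le\tau<\sqrt{N/(N+1)}$ and large $K$, reliable matrices with the number of rows in (2) still exist, although (1) certifies none.

## 4. Conclusion

For sufficiently many and sufficiently long blocks, and in the range (3), uniform per-iteration success of BgOMP takes asymptotically $K^2d/(\sqrt N-\tau)^2$ rows. The conditions (1) therefore leave at least a factor $N$ to be gained, and no other condition or choice of normalized matrix can go below this value.

The proof does not show whether the same constant holds for all matrices when $L$ is polynomial in $K$. The exact constant for $N^2>(1-\tau^2)K$ is also not determined here, although Theorems 1 and 2 remain valid in that range.

## Appendix

### A

*Proof of Lemma 1.* We use the sign argument of Bang [16]. Given unit vectors $w_1,\dots,w_N$, choose signs $\epsilon_j$ maximizing the norm of $z=\sum_j\epsilon_jw_j$. Comparison with a single sign change gives $\langle z,\epsilon_jw_j\rangle\ge1$, while $\|z\|\le N$.

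Apply this to leading left singular vectors of nonzero matrices $X_1,\dots,X_N$ with equal numbers of rows. We obtain a unit vector $w$ in the sum of their ranges such that

$$\|X_j^Tw\|\ge\|X_j\|/N\qquad(1\le j\le N).\tag{A.1}$$

(a) A nonzero vector in the kernel of $A_\Omega$ gives $Y=0$. Since $L\ge K+N$, ties could then be broken entirely outside $\Omega$. Thus $A_\Omega$ has full column rank.

For $\xi\ne0$, the noiseless signal $x_\Omega=(A_\Omega^TA_\Omega)^{-1}\xi$ has nonempty support contained in $\Omega$, and

$$A_\Omega^TY=\xi,\qquad A_j^TY=(A_\Omega^\dagger A_j)^T\xi.\tag{A.2}$$

Suppose that $N$ indices, necessarily outside $\Omega$, had $\|A_\Omega^\dagger A_j\|>N$. By (A.1), some unit $\xi$ would make all their correlations exceed $1$, and the first iteration would fail.

(b) Discard the at most $N-1$ exceptions in (a) for $\Omega=\{i\}$. Let $e$ be a unit eigenvector for the least eigenvalue of $A_i^TA_i$. Normalization gives $\|A_i^TA_ie\|\le1$, so (A.2) gives $\|A_j^TA_ie\|\le N$ for every remaining $j$.

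Suppose that $N$ remaining indices had $\|P_{\{i\}}^\perp A_j\|>\Lambda$. By (A.1), there would be $v$ with $A_i^Tv=0$, $\|v\|=\tau$, and $\|A_j^Tv\|>N+1$ for all of them. For $Y=A_ie+v$, these indices would all outrank $i$, contradicting reliability.

(c) For each exceptional $i$, choose a unit vector $e_i$ with $\|P_S^\perp A_ie_i\|\le\tau$. Choose one vector $z$ so large that every block of $z-A_S^\dagger A_ie_i$ has norm at least $1$, for every exceptional $i$. Then

$$Y=A_Sz=A_S(z-A_S^\dagger A_ie_i)+A_ie_i-P_S^\perp A_ie_i$$

is an observation satisfying (5) with support $S\cup\{i\}$. A single run on $Y$ must therefore select every exceptional index. It selects only $NK$ indices. $\square$

*Proof of Lemma 2.* Divide $[-1,1]$ into intervals of length $1/n$, and color each pair by the interval containing its inner product. Ramsey's theorem gives a monochromatic set $J$ of size $n$.

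Its Gram matrix is $c\mathbf 1\mathbf 1^T+D+E$, where $|c|\le1$, $D$ is diagonal with $\|D\|\le2$, and the entries of $E$ have absolute value at most $1/n$. Thus $\|D+E\|\le3$. Subtracting the mean multiplies the Gram matrix on both sides by $I-\mathbf 1\mathbf 1^T/n$, which removes the first term. The centered Gram matrix therefore has norm at most $3$, which is equivalent to (6). $\square$

### B

*Proof of Theorem 2.* Choose $0<\zeta<1$ and an integer $n\ge2N+1$ such that

$$\frac1n+\left(\frac{\sqrt N}K+3\zeta\right)^2<\frac1R.\tag{B.1}$$

Put $\alpha=\sqrt N+2K\zeta$. For a $K$-set $\Omega$, listed in increasing order, let $B_{aj}$ be the $a$th $d\times d$ block of $A_\Omega^\dagger A_j$. Put $\beta_a(\Omega,j)=\|B_{aj}\|_F/\sqrt d$, where $\|\cdot\|_F$ is the Frobenius norm.

We first claim that, for large $d$ and each $\Omega$, all but at most $2N-2$ indices $j\notin\Omega$ satisfy

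$$\sum_{a=1}^K\beta_a(\Omega,j)\le\alpha.\tag{B.2}$$

Otherwise Lemma 1(a) gives a set $W$ of $N$ violating indices with $\|A_\Omega^\dagger A_j\|\le N$. Take independent Gaussian vectors $u_j$ as in Theorem 1, and set

$$\xi_a=\frac1{\sqrt N}\sum_{j\in W}\frac{B_{aj}u_j}{\beta_a(\Omega,j)+\zeta}.$$

Then $\mathbb E\|\xi_a\|^2\le1$ and $\mathbb E\|u_j\|^2=1$. Since $\beta^2/(\beta+\zeta)\ge\beta-\zeta$,

$$\mathbb E\left[u_j^T(A_\Omega^\dagger A_j)^T\xi\right]\ge1+\frac{K\zeta}{\sqrt N}\qquad(j\in W).$$

These quadratic forms have variance $O(1/d)$, with constants depending only on $K,N,\zeta$. For large $d$, some outcome therefore makes the first iteration fail, by (A.2). This proves the claim.

Color each set of $K+1$ indices by the $2K$ integers

$$\left\lceil\min\{\beta_a(\Omega,j),\alpha+1\}/\zeta\right\rceil,$$

where $1\le a\le K$, $j$ is the first or the last index of the set, and $\Omega$ consists of the others. For large $L$, Ramsey's theorem for $(K+1)$-sets gives a monochromatic set $J$ of size $nK$.

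Apply (B.2) with $\Omega$ equal to the last $K$ elements of $J$, and then to the first $K$ elements. In each case at least $2N$ indices of $J$ remain, so one of them satisfies (B.2). Since $J$ is monochromatic, there are numbers $b_a^-$ and $b_a^+$ with $\sum_ab_a^\pm\le\alpha+K\zeta$ and the following property within $J$: we have $\beta_a(\Omega,j)\le b_a^-$ if $j$ precedes $\Omega$, and $\beta_a(\Omega,j)\le b_a^+$ if $j$ follows $\Omega$. Fix $a$ such that

$$\frac{b_a^-+b_a^+}2\le\frac{\sqrt N}K+3\zeta.$$

Split $J$ into consecutive $K$-sets $\Omega_1,\dots,\Omega_n$, and let $i_p$ be the $a$th element of $\Omega_p$. Form the $nd\times nd$ matrix $F$ whose block $F_{pq}$ is the $a$th block of $A_{\Omega_p}^\dagger A_{i_q}$. Then $\operatorname{rank}F\le M$ and $F_{pp}=I$. For $p\ne q$,

$$\tfrac12\|F_{pq}+F_{qp}^T\|_F\le\sqrt d\left(\frac{\sqrt N}K+3\zeta\right).$$

We finish with a form of the usual trace bound on rank [17]. At most $M$ eigenvalues $\lambda$ of $F$ are nonzero. Schur triangularization gives $\sum(\operatorname{Re}\lambda)^2\le\|(F+F^T)/2\|_F^2$. By the Cauchy–Schwarz inequality,

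$$(nd)^2=(\operatorname{tr}F)^2\le Md\left[n+n^2\left(\frac{\sqrt N}K+3\zeta\right)^2\right].$$

Together with (B.1), this gives $M>Rd$. $\square$

### C

In [3, Theorem 1], the RIC used after $k$ iterations has order $Nk+N+K-k$. For $k=K-1$ this is $NK+1$, as in (1). With $\varepsilon=\tau\min_{i\in\Omega}\|x_i\|$, the conditions (1) become

$$\delta_{NK+1}<(1-2\tau)\sqrt{\frac N{K+N}},\tag{C.1}$$

which requires $\tau<1/2$.

The following calculation is the standard Welch argument [9, 10]. For normalized columns, $A^TA$ has trace $Ld$ and rank at most $M$. Hence $\|A^TA-I\|_F^2\ge(Ld)^2/M-Ld$. Averaging over all sets $S$ of $s$ blocks gives

$$sd\,\delta_s^2\ge\mathbb E\|A_S^TA_S-I\|_F^2\ge\frac{s(s-1)}{L^2}\|A^TA-I\|_F^2\ge s(s-1)d\left(\frac dM-\frac1L\right).$$

Taking $s=NK+1$ and using (C.1), we obtain

$$\frac dM<\frac1L+\frac{(1-2\tau)^2}{K(K+N)},$$

which proves (19).

## Data Availability

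This work is theoretical and uses no data.
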